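# The price of the minimum rule in distributionally robust possibilistic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a linear constraint is studied whose coefficients, and their distance from a nominal scenario, are described by fuzzy intervals. In distributionally robust possibilistic optimization these intervals are joined by the minimum rule. This excludes some probability distributions that agree with each of them, so the worst-case Conditional Value at Risk can be underestimated. The largest possible factor of underestimation is determined for every family of shapes and every risk level. For the power shapes it is at most $e/(e-1)$, whatever the dimension, the norm and the interaction matrix. The same factor is then shown to be the approximability threshold of the problem in which no distribution is excluded. Namely, unless P = NP, no polynomial algorithm has a better guarantee than the minimum rule, even for portfolio selection. A similar threshold, equal to 2 for triangular fuzzy intervals, is established for the probability of constraint violation. For diagonal interaction matrices an approximation scheme is constructed.

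## 1 Introduction

Knowledge about the uncertain parameters of an optimization problem is usually collected piece by piece. An expert can say how far one coefficient may deviate from its nominal value, or how large the total deviation may be, but can rarely say how these deviations depend on one another. In possibility theory each such piece is a fuzzy interval. Its $\lambda$-cut is read as a confidence set having probability at least $1-\lambda$.

Guillaume, Kasperski and Zieliński [1, 2] built a tractable optimization framework on this reading. They specify $n$ fuzzy intervals for the coefficients and one more for a deviation budget, and take the minimum of the $n+1$ membership functions as a joint possibility distribution. A solution is evaluated by its largest *Conditional Value at Risk* (CVaR) over the probability distributions consistent with this joint distribution. The *minimum rule* adds an assumption that the expert did not make. Namely, all $n+1$ statements of level $\lambda$ must hold *simultaneously* with probability at least $1-\lambda$, whereas the union bound guarantees only $1-(n+1)\lambda$.

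In this paper, we ask how much this assumption can cost, and whether an efficient method can do better without it. We will show that the cost is a factor $\rho$, given by an explicit formula in the shapes of the fuzzy intervals and the risk level $\epsilon$. If all shapes are equal, then $\rho=1$. For the power shapes proposed in [1], with arbitrary exponents,
$$\rho=\frac{e\tau}{e\tau-1}\le\frac{e}{e-1},\qquad \tau=1+\ln\frac1{1-\epsilon}.$$
Our main result is a converse. For every family of shapes, every risk level and every $L_p$-norm, the problem with unknown dependence has no polynomial approximation algorithm with a ratio below $\rho$, unless P = NP. The model of [1] is thus an optimal approximation algorithm for a problem it was not designed to solve.

It is well known that the minimum rule does not preserve the probabilistic reading in general. Miranda, Troffaes and Destercke [3] give conditions under which the minimum of two possibility measures is exact. The known corrections for independent or arbitrarily dependent variables protect all events, and deteriorate with the number of variables (see, e.g., [4, 5, 6]). In distributionally robust optimization, Wiesemann, Kuhn and Sim [7] show that strongly NP-hard problems arise once their nesting condition on the confidence sets is dropped. Related hardness results for couplings of many marginals are given in [8]. We are not aware of a dimension-free guarantee or an approximability threshold for the model considered here.

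Two of our constants appear elsewhere. The factor $(1+z)^{1/z}$ is the one for merging p-values by power means, due to Vovk and Wang [9], who extended results of Rüschendorf [10] and Mattner. Their bound corresponds to our Theorem 3 for a half-space, a common shape and no budget, and our Lemma 1 is a vector form of the underlying tail-average argument. The number $e/(e-1)$ is also the correlation gap of monotone submodular functions [11], where the reference distribution is the independent one.

The plan of the paper is the following. Section 2 defines the two ambiguity sets, and Section 3 compares them. In Section 4 we establish the approximability thresholds. Section 5 shows that they can be beaten when the interaction matrix is diagonal. In Section 6 we revisit the two examples of [1].

## 2 Two ambiguity sets for an uncertain constraint

Consider the constraint $\tilde a^Tx\le b$, where $x\in\mathbb X\subseteq\mathbb R^n$. We write $\tilde a=\hat a+\tilde y$, where $\hat a$ is the nominal scenario and $\tilde y$ is a random deviation.

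A *shape* is a continuous, strictly decreasing function $f:[0,1]\to[0,1]$ with $f(0)=1$ and $f(1)=0$. The *power shapes* $\psi_z(\lambda)=1-\lambda^z$, $z>0$, form the family $\mathcal F_{\rm pow}$ used in [1]. The value $z=1$ gives triangular fuzzy intervals.

A *model* consists of widths $\underline a_j,\overline a_j>0$ and shapes $f_j^-,f_j^+$ for $j\in[n]=\{1,\dots,n\}$, a budget $\overline\delta>0$ with a shape $f_0$, a matrix $B$, and a number $p\in[1,\infty]$. Its $n+1$ families of confidence sets are
$$C_0(\lambda)=\{y:\|By\|_p\le\overline\delta f_0(\lambda)\},\qquad C_j(\lambda)=\{y:-\underline a_jf_j^-(\lambda)\le y_j\le\overline a_jf_j^+(\lambda)\},\quad j\in[n].$$
The distributions that agree with each of these families form the ambiguity set
$$\mathcal Q=\{{\rm P}:{\rm P}(C_j(\lambda))\ge1-\lambda\ \text{ for all } j=0,\dots,n,\ \lambda\in[0,1]\}.$$

The minimum rule gives the possibility distribution $\pi$ with the cuts $C(\lambda)=\bigcap_{j=0}^nC_j(\lambda)$, and the possibility measure $\Pi(A)=\sup_{y\in A}\pi(y)$. Its ambiguity set is (see [1, 2])
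$$\mathcal P_\pi=\{{\rm P}:{\rm P}(C(\lambda))\ge1-\lambda\ \text{ for all }\lambda\in[0,1]\}\subseteq\mathcal Q.$$
Every distribution in $\mathcal Q$ is concentrated on the compact set $C(0)$.

Fix a risk level $\epsilon\in[0,1)$, let $\alpha=1-\epsilon$, and write
$$\langle f\rangle=\frac1\alpha\int_0^\alpha f(\lambda)\,{\rm d}\lambda .$$
For a bounded random variable $Y$, let $q_Y(\lambda)=\min\{t:{\rm P}(Y>t)\le\lambda\}$, $\lambda\in(0,1)$. We will use two standard representations of CVaR (see, e.g., [12]):
$${\rm CVaR}^\epsilon_{\rm P}[Y]=\langle q_Y\rangle=\max\{\mathbb E[\xi Y]:0\le\xi\le1/\alpha,\ \mathbb E[\xi]=1\}.\tag{1}$$
Define the *risk margins*
$$W(x)=\sup_{{\rm P}\in\mathcal Q}{\rm CVaR}^\epsilon_{\rm P}[\tilde y^Tx],\qquad W_\pi(x)=\sup_{{\rm P}\in\mathcal P_\pi}{\rm CVaR}^\epsilon_{\rm P}[\tilde y^Tx].$$
The constraint of [1], before discretization, is $\hat a^Tx+W_\pi(x)\le b$. Under unknown dependence it becomes $\hat a^Tx+W(x)\le b$.

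Let $h_x(\lambda)=\max_{y\in C(\lambda)}y^Tx$, which is nonnegative and nonincreasing in $\lambda$. The next fact is a form of the usual Choquet integral formula for a possibility measure.

**Observation 1.** *For every continuous nondecreasing function $g$,*
$$\sup_{{\rm P}\in\mathcal P_\pi}{\rm CVaR}^\epsilon_{\rm P}[g(\tilde a^Tx)]=\langle g(\hat a^Tx+h_x)\rangle .$$
*In particular, $W_\pi(x)=\langle h_x\rangle$.*

*Proof.* If ${\rm P}\in\mathcal P_\pi$, then ${\rm P}(\tilde y^Tx>h_x(\lambda))\le\lambda$, and (1) gives the upper bound. Conversely, for each $i\in[N]$ put mass $1/N$ on a maximizer of $y^Tx$ over $C(i/N)$. This distribution is in $\mathcal P_\pi$, since only points with $i/N<\lambda$ can lie outside $C(\lambda)$. Its CVaR is a Riemann sum of a monotone function, and tends to the right-hand side as $N\to\infty$. ∎

## 3 Bounding the price of the minimum rule

For a finite family $\mathcal F$ of shapes, define
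$$\theta(\lambda)=\min_{f\in\mathcal F}\frac{f(\lambda)}{\langle f\rangle},\qquad\rho_\epsilon(\mathcal F)=\frac1{\langle\theta\rangle}.\tag{2}$$
Thus $1/\rho_\epsilon(\mathcal F)$ is the area common to all the shapes, after each is scaled to a probability density on $[0,\alpha]$. For an infinite family, $\rho_\epsilon$ is the supremum over its finite subfamilies.

### 3.1 Linear CVaR constraints

**Lemma 1.** *Let ${\rm P}\in\mathcal Q$, let $\xi$ be as in (1), and let $m=\mathbb E[\xi\tilde y]$. Then*
$$\|Bm\|_p\le\overline\delta\langle f_0\rangle,\qquad-\underline a_j\langle f_j^-\rangle\le m_j\le\overline a_j\langle f_j^+\rangle,\quad j\in[n].$$

*Proof.* The variable $Y=\|B\tilde y\|_p$ satisfies $q_Y\le\overline\delta f_0$. Convexity of the norm and (1) give $\|Bm\|_p\le\mathbb E[\xi Y]\le\langle q_Y\rangle\le\overline\delta\langle f_0\rangle$. For the other bounds take $Y=\tilde y_j$ and $Y=-\tilde y_j$. ∎

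**Theorem 1.** *If all shapes of the model belong to $\mathcal F$, then for every $x\in\mathbb R^n$,*
$$W_\pi(x)\le W(x)\le\rho_\epsilon(\mathcal F)\,W_\pi(x).$$

*Proof.* The first inequality follows from $\mathcal P_\pi\subseteq\mathcal Q$. For the second, we can assume that $\mathcal F$ is finite. Take ${\rm P}\in\mathcal Q$ and a maximizer $\xi$ in (1) for $Y=\tilde y^Tx$, so that ${\rm CVaR}^\epsilon_{\rm P}[Y]=m^Tx$. Since $\theta(\lambda)\langle f\rangle\le f(\lambda)$ for each $f\in\mathcal F$, Lemma 1 shows that $\theta(\lambda)m\in C(\lambda)$. Hence $h_x(\lambda)\ge\theta(\lambda)m^Tx$. Averaging over $[0,\alpha]$ gives $W_\pi(x)\ge\langle\theta\rangle m^Tx$. ∎

The constant is best possible for every family (see Remark 1). We now compute it for the power shapes.

**Theorem 2.** *Let $\tau=1+\ln(1/\alpha)$. Then*
$$\rho_\epsilon(\mathcal F_{\rm pow})=\frac{e\tau}{e\tau-1}.$$
*The ratio $W(x)/W_\pi(x)$ comes arbitrarily close to this number already for $B=I$ and $p=1$.*

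*Proof.* If $\lambda$ is uniform on $(0,\alpha)$, then $t=\ln(1/\lambda)$ is distributed as $\tau-1$ plus a standard exponential variable. So $\mathbb E[t]=\tau$ and $\mathbb E[\min\{t,\tau\}]=\tau-1/e$.

We have $\psi_z(\lambda)=G(t)$, where $G(t)=1-e^{-zt}$ is concave and increasing, and $G(0)=0$. Therefore $\langle\psi_z\rangle\le G(\tau)$ by Jensen's inequality, and $G(t)\ge\min\{1,t/\tau\}G(\tau)$. For every finite family of power shapes we get $\theta(\lambda)\ge\min\{1,t/\tau\}$, and thus $\langle\theta\rangle\ge1-1/(e\tau)$.

For the opposite bound, give all coefficients unit widths and the shape $f=\psi_z$. Let $B=I$, $p=1$, $\overline\delta=n\langle f\rangle$, $f_0=\psi_{z'}$ and $x=(1/n,\dots,1/n)$. Then $h_x(\lambda)\le\min\{f(\lambda),\langle f\rangle\}$.

Fix $\alpha'\in(0,\alpha)$ and let $v=(f(r\alpha/n))_{r\in[n]}$. Put mass $\alpha'/n$ on each cyclic shift of $v$, and the remaining mass on $0$. Then
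$${\rm P}(\tilde y_j>f(\lambda))=\frac{\alpha'}n\,|\{r\in[n]:r\alpha/n<\lambda\}|\le\lambda .$$
Moreover $\|v\|_1<\overline\delta$, so $\|v\|_1\le\overline\delta f_0(\alpha')$ when $z'$ is large. The budget condition then holds surely for $\lambda\le\alpha'$, and fails with probability at most $\alpha'$ for $\lambda>\alpha'$. Hence ${\rm P}\in\mathcal Q$ and $W(x)\ge\alpha'\|v\|_1/(\alpha n)$.

The last number tends to $\langle f\rangle$ as $\alpha'\to\alpha$ and $n\to\infty$. So the infimum of $W_\pi(x)/W(x)$ is at most $\langle\min\{f/\langle f\rangle,1\}\rangle$. Finally, $\langle\psi_z\rangle=1-\alpha^z/(1+z)$, which gives $f/\langle f\rangle\to t/\tau$ as $z\to0$. By bounded convergence the infimum is at most $1-1/(e\tau)$. Together with Theorem 1, this proves both claims. ∎

The factor is about $1.58$ for $\epsilon=0$, $1.13$ for $\epsilon=0.9$, and $1.07$ for $\epsilon=0.99$.

### 3.2 Convex disutility and chance constraints

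**Corollary 1.** *Let $g$ be convex and nondecreasing. Set $\rho=1$ if all shapes of the model are equal, or $\rho=\rho_\epsilon(\mathcal F_{\rm pow})$ if they are arbitrary power shapes. Then*
$$\sup_{{\rm P}\in\mathcal Q}{\rm CVaR}^\epsilon_{\rm P}[g(\tilde a^Tx)]\le\sup_{{\rm P}\in\mathcal P_\pi}{\rm CVaR}^\epsilon_{\rm P}[g(\hat a^Tx+\rho\,\tilde y^Tx)].$$
*So the minimum rule is exact for equal shapes. For power shapes it becomes safe once the widths and the budget are multiplied by $\rho$.*

*Proof.* Let ${\rm P}\in\mathcal Q$ and $q=q_{\tilde y^Tx}$. The constant in Theorem 2 decreases with $\epsilon$. Hence, in both cases, Theorem 1 at the risk level $1-\beta$ gives $\int_0^\beta q\le\int_0^\beta\rho h_x$ for all $\beta\in(0,\alpha]$.

Every nonincreasing function $u$ satisfies $\int_0^\alpha[u-t]_+=\max_{0\le\beta\le\alpha}(\int_0^\beta u-t\beta)$. Thus $\langle[q-t]_+\rangle\le\langle[\rho h_x-t]_+\rangle$ for every $t$. On a bounded interval, $g(\hat a^Tx+\cdot)$ is a uniform limit of constants plus nonnegative combinations of the functions $[\cdot-t]_+$. So $\langle g(\hat a^Tx+q)\rangle\le\langle g(\hat a^Tx+\rho h_x)\rangle$, and it remains to apply (1) and Observation 1. ∎

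**Theorem 3.** *Suppose that all shapes are power shapes with exponents at least $z$, and let $c_z=(1+z)^{1/z}<e$. For every convex Borel set $A\subseteq\mathbb R^n$,*
$$\Pi(A)\le\sup_{{\rm P}\in\mathcal Q}{\rm P}(A)\le c_z\,\Pi(A).$$

*Proof.* For the lower bound, put mass $\pi(y)$ on a point $y\in A$ and the remaining mass on $0$.

Now let ${\rm P}\in\mathcal Q$ with ${\rm P}(A)>0$. Apply Lemma 1 with $\alpha={\rm P}(A)$ and $\xi=\mathbf 1_A/\alpha$. The point $m=\mathbb E[\tilde y\mid A]$ lies in $A$ by convexity. For $u\ge z$ we have $c_u\le c_z$, so
$$\langle\psi_u\rangle=1-\frac{\alpha^u}{1+u}=\psi_u(\alpha/c_u)\le\psi_u(\alpha/c_z).$$
Therefore $m\in C(\alpha/c_z)$, and $\Pi(A)\ge\pi(m)\ge\alpha/c_z$. ∎

Convexity cannot be omitted. Let $B=0$ and $0<\lambda\le1/n$, and let $A$ consist of the $n$ points $\overline a_jf_j^+(\lambda)\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. Putting mass $\lambda$ on each of them and the rest on $0$ gives ${\rm P}\in\mathcal Q$ with ${\rm P}(A)=n\,\Pi(A)$.

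## 4 Solving optimization problems under unknown dependence

We now consider the problem
$$\min_{x\in\mathbb X}\ \sup_{{\rm P}\in\mathcal Q}{\rm CVaR}^\epsilon_{\rm P}[\tilde a^Tx]=\min_{x\in\mathbb X}\big(\hat a^Tx+W(x)\big),\tag{3}$$
where $\mathbb X$ is compact and $\hat a^Tx\ge0$ on $\mathbb X$. The risk level $\epsilon$ and the number $p$ are fixed.

### 4.1 The minimum rule as an approximation algorithm

The formulation in [1] imposes the conditions of $\mathcal P_\pi$ only at the levels $i/\ell$, $i=0,\dots,\ell$. As in Observation 1, its risk margin $W^\ell_\pi(x)$ is the mean of $h_x(\lfloor\ell\lambda\rfloor/\ell)$ over $\lambda\in[0,\alpha]$. For a polytope $\mathbb X$, minimizing $\hat a^Tx+W^\ell_\pi(x)$ is a linear program if $p\in\{1,\infty\}$, and a second-order cone program if $p=2$. Its size is polynomial in $\ell$ and in the size of the input.

Let $\mathcal F$ be the set of shapes of the model, and let $\kappa=\langle\min_{f\in\mathcal F}f\rangle$. Since $(\min_ff(\lambda))\,C(0)\subseteq C(\lambda)$, we have
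$$\kappa\,h_x(0)\le W_\pi(x).\tag{4}$$

**Corollary 2.** *If $\eta>0$ and $\ell\ge1/(\eta\alpha\kappa)$, then every minimizer of $\hat a^Tx+W^\ell_\pi(x)$ over $\mathbb X$ is a $(1+\eta)\rho_\epsilon(\mathcal F)$-approximate solution to (3).*

*Proof.* By the monotonicity of $h_x$ and (4),
$$W_\pi(x)\le W^\ell_\pi(x)\le W_\pi(x)+\frac{h_x(0)}{\alpha\ell}\le(1+\eta)W_\pi(x).$$
By Theorem 1 and $\hat a^Tx\ge0$, the function $\hat a^Tx+W^\ell_\pi(x)$ lies between $1/\rho_\epsilon(\mathcal F)$ and $1+\eta$ times the objective of (3). ∎

For a fixed finite family, $\kappa$ is bounded below by a positive constant. For power shapes with exponents at least $z$ we have $\kappa\ge z/(1+z)$, so $\ell$ can be chosen polynomial in $1/\eta$ and $1/z$.

### 4.2 A gap construction

We will use the following consequence of the PCP theorem and parallel repetition [13, 14].

**Label Cover.** *For every $\gamma>0$ there are an integer $L$ and a polynomial algorithm that maps a Boolean formula $\Phi$ to a bipartite graph $(V_1,V_2,E)$, with a map $\sigma_{wv}:[L]\to[L]$ for each edge $wv$, $w\in V_1$, $v\in V_2$. A labeling $l:V_1\cup V_2\to[L]$ satisfies $wv$ if $\sigma_{wv}(l(w))=l(v)$. If $\Phi$ is satisfiable, then some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\gamma$ of them.*

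The idea is to make one deviation $s$ proportional to the average of many test deviations. If $\Phi$ is satisfiable, the tests can take turns at being large, and $s$ stays at its largest possible mean. If not, then in every scenario almost all tests of a given shape nearly coincide. This forces the dependence that the minimum rule assumes. Encoding the edges by linear equations follows [15, 16], and the averaging over maps $\phi$ below is the second-moment argument of the leftover hash lemma [17].

**Lemma 2.** *Fix a finite family $\mathcal F$, numbers $\alpha\in(0,1]$ and $\eta\in(0,1)$, and let $\alpha'=(1-\eta)\alpha$. A Boolean formula $\Phi$ can be mapped in polynomial time to a model with symmetric fuzzy intervals, shapes in $\mathcal F$ and a distinguished coordinate $s$ of $y$, such that $\overline\delta$ and $f_0$ do not depend on $\Phi$ and the following hold.*

*(a) If $\Phi$ is satisfiable, there is a random vector $y^*\ge0$ with $By^*=0$ and $s=1$ such that the distribution which follows $y^*$ with probability $\alpha'$, and equals $0$ otherwise, belongs to $\mathcal Q$.*

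*(b) If $\Phi$ is not satisfiable, then for all ${\rm P}\in\mathcal Q$ and $\lambda\in[0,1]$,*
$${\rm P}\big(\tilde s>\theta(\lambda)+\eta\big)\le\frac\lambda{1-\eta}.$$

*Proof.* We first choose some constants. Each $f\in\mathcal F$ is strictly decreasing, so its mean over $[0,\alpha']$ exceeds $\langle f\rangle$. Hence there are an integer $R$ and rational numbers $d_{f,r}$ such that
$$0<d_{f,r}\le f(r\alpha'/R),\quad r\in[R],\qquad\mu_f:=\frac1R\sum_{r\in[R]}d_{f,r}\ge\langle f\rangle .$$
The index $r$ will be read modulo $R$. Fix any $f_0\in\mathcal F$, an integer $M\ge1/f_0(\alpha')$, and a rational number $\overline\delta$ with $0<3\overline\delta\le\eta\min_f\langle f\rangle$. Set $H=2(M+1)$. Only now do we invoke Label Cover, with $\gamma=\eta\overline\delta^{\,2}/H^2$. In particular, $H$ does not depend on $L$.

The vector $y$ has the following coordinates:

- the coordinate $s$, with width $M$ and shape $f_0$;
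- a coordinate $u_{w,S}$ for each $w\in V_1\cup V_2$ and $S\subseteq[L]\times[R]$, with width $M$ and shape $f_0$; we write $u_{w,l,r}$ when $S=\{(l,r)\}$;
- a test coordinate $t_{f,v,\phi}$ for each $f\in\mathcal F$, $v\in V_2$ and $\phi:[L]\to[R]$, with width $1$ and shape $f$.

Since $L$ and $R$ are constants, there are $O(|V_1|+|V_2|)$ coordinates. Let $\mathcal L$ be the subspace defined by
$$u_{w,S}=\sum_{(l,r)\in S}u_{w,l,r}\qquad\text{for all }w,\ S,\tag{5}$$
$$s=\sum_{l,r}u_{v,l,r}\qquad\text{for all }v\in V_2,\tag{6}$$
$$u_{v,l,r}=\sum_{k:\,\sigma_{wv}(k)=l}u_{w,k,r}\qquad\text{for all }wv\in E,\ l,\ r,\tag{7}$$
$$t_{f,v,\phi}=\sum_{l,r}d_{f,\phi(l)+r}\,u_{v,l,r}\qquad\text{for all }f,\ v,\ \phi.\tag{8}$$
Let $B$ be the matrix of the orthogonal projection onto $\mathcal L^\perp$. It is rational and can be computed in polynomial time. The budget is $\overline\delta$, with shape $f_0$.

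(a) Let $l(\cdot)$ satisfy all edges, and draw $r^*$ uniformly from $[R]$. Define $y^*$ by
$$s=1,\qquad u_{w,S}=\mathbf 1_{[(l(w),r^*)\in S]},\qquad t_{f,v,\phi}=d_{f,\phi(l(v))+r^*}.$$
This vector is nonnegative and satisfies (5)–(8), so $By^*=0$.

Consider the distribution described in (a). The budget condition holds surely. The coordinates $s$ and $u_{w,S}$ take values in $\{0,1\}$. They lie in their $\lambda$-cuts for $\lambda\le\alpha'$, by the choice of $M$. For $\lambda>\alpha'$ they leave these cuts with probability at most $\alpha'$. Finally, $\phi(l(v))+r^*$ is uniform on $[R]$, so
$${\rm P}(\tilde t_{f,v,\phi}>f(\lambda))\le\frac{\alpha'}R\,|\{r\in[R]:r\alpha'/R<\lambda\}|\le\lambda .$$
Hence the distribution belongs to $\mathcal Q$.

(b) Fix $y\in C(0)$ and let $y'=y-By\in\mathcal L$. We mark the coordinates of $y'$ with primes. Observe that
$$\|y-y'\|_\infty\le\|By\|_p\le\overline\delta\le1.\tag{9}$$
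Let $\omega_{w,l}=\sum_r|u'_{w,l,r}|$. By (9), $|u'_{w,S}|\le M+1$ for every $S$. Applying (5) to the set of pairs $(l,r)$ with $u'_{w,l,r}\ge0$, and to its complement, gives $\sum_l\omega_{w,l}\le H$.

We can thus label the vertices independently, giving $w$ the label $l$ with probability at least $\omega_{w,l}/H$. By (7), $\omega_{v,l}\le\sum_{k:\sigma_{wv}(k)=l}\omega_{w,k}$. So an edge $wv$ is satisfied with probability at least $H^{-2}\sum_l\omega_{v,l}^2$. From now on, let $v$ be the endpoint in $V_2$ of a uniformly random edge. Since $\Phi$ is not satisfiable,
$$\mathbb E_v\Big[\sum_l\omega_{v,l}^2\Big]\le\gamma H^2=\eta\overline\delta^{\,2}.\tag{10}$$

Fix $f\in\mathcal F$, and let $\phi$ be a uniformly random map, independent of $v$. By (8),
$$t'_{f,v,\phi}=\sum_lX_l,\qquad X_l=\sum_rd_{f,\phi(l)+r}\,u'_{v,l,r}.$$
Given $v$, the variables $X_l$ are independent and $|X_l|\le\omega_{v,l}$. By (6), their sum has mean $\mu_fs'$. Hence (10) gives
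$$\mathbb E_{v,\phi}\big[(t'_{f,v,\phi}-\mu_fs')^2\big]\le\eta\overline\delta^{\,2}.$$
By Chebyshev's inequality, $t'_{f,v,\phi}\ge\mu_fs'-\overline\delta$ with probability at least $1-\eta$. In this event, (9) and $\mu_f\le1$ imply
$$t_{f,v,\phi}\ge\mu_fs-3\overline\delta\ge\mu_f(s-\eta).\tag{11}$$

Now fix $\lambda$, and let $f$ attain the minimum defining $\theta(\lambda)$. For every $y\in C(0)$ with $s>\theta(\lambda)+\eta$, inequality (11) gives $t_{f,v,\phi}>\mu_f\theta(\lambda)\ge f(\lambda)$ with probability at least $1-\eta$ over $(v,\phi)$. Integrating with respect to ${\rm P}\in\mathcal Q$ and exchanging the two averages, we obtain
$$(1-\eta)\,{\rm P}\big(\tilde s>\theta(\lambda)+\eta\big)\le\mathbb E_{v,\phi}\big[{\rm P}(\tilde t_{f,v,\phi}>f(\lambda))\big]\le\lambda .\qquad∎$$

**Remark 1.** The identity $\mathbb E_\phi[t'_{f,v,\phi}]=\mu_fs'$ holds for every $\Phi$. By (9), each $y\in C(\lambda)$ therefore satisfies $\mu_fs\le f(\lambda)+2\overline\delta$ for all $f$, and so $s\le\theta(\lambda)+\eta$. For a satisfiable formula we get $W_\pi(\mathbf e_s)\le\langle\theta\rangle+\eta$, while $W(\mathbf e_s)\ge1-\eta$ by (a). Thus the constant in Theorem 1 is best possible for every $\mathcal F$, without any complexity assumption.

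### 4.3 Approximability thresholds

To approximate a number $V\ge0$ within a factor $K$ means to return a number in $[V/K,V]$. We can now state the main result.

**Theorem 4.** *Fix a family $\mathcal F$ of shapes, a risk level $\epsilon\in[0,1)$, a number $p\in[1,\infty]$, and $K$ with $1\le K<\rho_\epsilon(\mathcal F)$. Consider models with symmetric fuzzy intervals and shapes in $\mathcal F$. Unless ${\rm P}={\rm NP}$, there is no polynomial algorithm that*

*(i) approximates $W(x)$ within $K$ for a given $x$, or*

*(ii) finds a $K$-approximate solution to (3), even if $\mathbb X=\{x\ge0:\sum_jx_j=1\}$ is the set of portfolios, or the set of its vertices.*

*Proof.* Passing to a subfamily, we can assume that $\mathcal F$ is finite. Let $\rho=\rho_\epsilon(\mathcal F)$. Choose $\eta=1/k$, with an integer $k\ge2$ so large that
$$(1-\eta)^2>KD,\qquad\text{where }D=\frac1{(1-\eta)\rho}+\eta .\tag{12}$$
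Apply Lemma 2. If $\Phi$ is satisfiable, then $W(\mathbf e_s)\ge\alpha'/\alpha=1-\eta$. If it is not, then $q_{\tilde s}(\lambda)\le\theta((1-\eta)\lambda)+\eta$ for every ${\rm P}\in\mathcal Q$, and so
$$W(\mathbf e_s)\le\frac1{(1-\eta)\alpha}\int_0^{\alpha'}\theta(\lambda)\,{\rm d}\lambda+\eta\le D .$$
By (12), this proves (i).

Part (ii) needs a further argument, since the algorithm does not report the value of its solution. We use the pruning technique known from the theory of approximable sets [18].

Suppose that a $K$-approximation algorithm exists. Given formulas $\Phi_1,\dots,\Phi_k$, apply Lemma 2 to each formula $\Psi_i=\bigvee_{j\ne i}\Phi_j$, and let $s_i$ be the distinguished coordinate of the $i$th model. Join the $k$ models into one, with a block-diagonal matrix $B$ and the same $\overline\delta$ and $f_0$. Set $\hat a=0$ in the coordinates $s_1,\dots,s_k$, and $\hat a=1$ in all others. Run the algorithm to obtain a solution $x^*$.

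Assume that $\Phi_i$ is the only satisfiable formula among $\Phi_1,\dots,\Phi_k$. Then $\Psi_i$ is not satisfiable, and every other $\Psi_j$ is. The marginal of any ${\rm P}\in\mathcal Q$ on block $i$ belongs to the ambiguity set of that block, because the norm of a block of $By$ is at most $\|By\|_p$. So the solution $\mathbf e_{s_i}$ has value at most $D$ in (3).

On the other hand, consider the following distribution. On one event of probability $\alpha'$, all blocks $j\ne i$ follow their vectors $y^*$. Outside this event they equal $0$, and block $i$ always equals $0$. By Lemma 2(a) and $B\tilde y=0$, this distribution is in $\mathcal Q$. We always have $\tilde a\ge0$, and on the event all coordinates of $\tilde a$ other than $s_i$ are at least $1$. Hence every $x\in\mathbb X$ has value at least $(1-\eta)(1-x_{s_i})$. By (12), $x^*_{s_i}>1/k$.

There is always an index $j$ with $x^*_{s_j}\le1/k$. We have shown that $\Phi_j$ cannot be the only satisfiable formula among $\Phi_1,\dots,\Phi_k$. It can therefore be deleted without changing whether one of them is satisfiable.

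This decides satisfiability in polynomial time. Start with a list containing the input formula, and fix its variables one at a time. At each step, replace every formula in the list by its two restrictions. While the list has at least $k$ members, apply the above test to $k$ of them and delete one. The list never has more than $2k$ members, and at the end it contains a true formula if and only if the input is satisfiable. ∎

Corollary 2 and Theorem 4 match. In particular, for power shapes, with rational exponents written in unary, and $p\in\{1,2,\infty\}$, the approximability threshold of (3) over polytopes is exactly $e\tau/(e\tau-1)$. For the worst-case expected cost it is $e/(e-1)$.

The same construction settles the case of chance constraints.

**Theorem 5.** *Fix $z>0$, $p\in[1,\infty]$ and $1\le K<c_z$. It is NP-hard to approximate $\sup_{{\rm P}\in\mathcal Q}{\rm P}(\tilde a^Tx\ge b)$ within $K$, even if all fuzzy intervals are symmetric and all shapes equal $\psi_z$.*

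*Proof.* Take $\mathcal F=\{\psi_z\}$ and $\alpha=1$. Then $\theta(\lambda)=(1-\lambda^z)(1+z)/z$ is strictly decreasing, and $\theta(1/c_z)=1$. Choose $\lambda\in(1/c_z,1/K)$, and then $\eta$ such that $\theta(\lambda)+\eta<1$ and $(1-\eta)^2>K\lambda$. By Lemma 2, $\sup_{{\rm P}\in\mathcal Q}{\rm P}(\tilde s\ge1)$ is at least $1-\eta$ if $\Phi$ is satisfiable, and at most $\lambda/(1-\eta)$ otherwise. The ratio of these numbers exceeds $K$. ∎

By Theorem 3, the possibility degree of the event $\tilde a^Tx\ge b$ attains the factor $c_z$. It is obtained from one convex program, because here $h_x(\lambda)=\psi_z(\lambda)h_x(0)$. The threshold is thus $2$ for triangular fuzzy intervals, and it tends to $e$ as $z\to0$.

## 5 Tractable formulations for a diagonal matrix

By Theorem 2, the minimum rule can lose its full factor for $B=I$. We now show that in this case the loss can be avoided. We represent a joint distribution by a flow in the network of a dynamic program, a technique known for problems with given marginals (see, e.g., [19]).

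**Theorem 6.** *Let $B={\rm diag}(\beta_1,\dots,\beta_n)$ with all $\beta_j>0$.*

*(i) If $p=\infty$, then $W=W_\pi$.*

*(ii) If $p<\infty$ is fixed and $\eta\in(0,1/3)$, then there is a linear program, in which $x$ appears only in the objective and linearly, whose maximum $W_\eta(x)$ satisfies*
$$(1-3\eta)W(x)\le W_\eta(x)\le W(x)\qquad\text{for all }x\in\mathbb R^n.$$
*Its numbers of variables and constraints are polynomial in $n$, $1/\eta$, $1/\kappa$ and $1/f_0(1-\eta)$.*

*Proof.* (i) The set $C(\lambda)$ is a box, whose $j$th upper bound is $\min\{\overline a_jf_j^+(\lambda),\overline\delta f_0(\lambda)/\beta_j\}$. Under ${\rm P}\in\mathcal Q$, the variable $\tilde y_j$ exceeds each of these two numbers, and hence the smaller one, with probability at most $\lambda$. The same holds for the lower bounds. So $\sum_jq_{x_j\tilde y_j}\le h_x$. By (1), ${\rm CVaR}^\epsilon_{\rm P}[\tilde y^Tx]\le\sum_j\langle q_{x_j\tilde y_j}\rangle\le W_\pi(x)$.

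(ii) Project $C(0)$ on the $j$th axis. Divide both the positive and the negative part of this interval into $N=\lceil n/(\eta\kappa)\rceil$ equal pieces, and let $G_j$ be the resulting grid. As $B$ is diagonal, the projection is itself contained in $C(0)$. So rounding all coordinates of a point of $C(0)$ towards zero, to the grids, decreases $y^Tx$ by at most $nh_x(0)/N$. By (4), this is at most $\eta W(x)$.

Let $T=\lceil n/(\eta f_0(1-\eta))^p\rceil$, and define
$$k_j(v)=\lceil T|\beta_jv/\overline\delta|^p\rceil,\qquad k(y)=\sum_jk_j(y_j),\qquad\delta'(y)=\overline\delta\,(k(y)/T)^{1/p}.$$
Then $\delta'(0)=0$ and
$$\|By\|_p\le\delta'(y)\le\|By\|_p+\eta\overline\delta f_0(1-\eta).\tag{13}$$
Let $\mathcal Q'$ consist of the distributions on $\prod_jG_j$ that satisfy the conditions of $\mathcal Q$ with $\delta'(y)$ in place of $\|By\|_p$. Let $W_\eta(x)$ be the largest CVaR of $\tilde y^Tx$ over $\mathcal Q'$. By (13), $\mathcal Q'\subseteq\mathcal Q$, so $W_\eta\le W$.

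Given ${\rm P}\in\mathcal Q$, round $(1-\eta)\tilde y$ towards zero to the grids. Then replace the result by $0$ on an independent event of probability $\eta$. The conditions on single coordinates are preserved. The condition on $\delta'$ holds for $\lambda\ge1-\eta$ because of the mass at $0$. For $\lambda<1-\eta$ it follows from (13), since
$$(1-\eta)\overline\delta f_0(\lambda)+\eta\overline\delta f_0(1-\eta)\le\overline\delta f_0(\lambda).$$
The new distribution is thus in $\mathcal Q'$. Using in (1) the maximizer $\xi$ for $\tilde y^Tx$, we see that its CVaR is at least
$$(1-\eta)\big((1-\eta){\rm CVaR}^\epsilon_{\rm P}[\tilde y^Tx]-\eta W(x)\big).$$
Taking the supremum over ${\rm P}$ gives $W_\eta(x)\ge(1-3\eta)W(x)$.

It remains to describe the program. The value $W_\eta(x)$ is the maximum of $\frac1\alpha\sum_y\nu(y)\,y^Tx$ over the measures $\nu\ge0$ of mass $\alpha$ on the grid that give mass at most $\lambda$ to the complement of each confidence set of level $\lambda$ in $\mathcal Q'$. Indeed, a pair $({\rm P},\xi)$ in (1) gives $\nu=\alpha\xi{\rm P}\le{\rm P}$. Conversely, such a measure $\nu$ extends to a member of $\mathcal Q'$ by adding mass $1-\alpha$ at $0$.

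Build a network with nodes $(j,k)$, $0\le j\le n$, $0\le k\le T$. For each $v\in G_j$, join $(j-1,k)$ to $(j,k+k_j(v))$, if this node exists, by an arc of profit $vx_j/\alpha$. Paths from $(0,0)$ to the last layer correspond to grid points with $k(y)\le T$. Each measure $\nu$ gives a flow of value $\alpha$ along these paths. By path decomposition, each such flow comes from a measure.

The marginals of $y_j$ and of $k(y)$ under $\nu$ are linear functions of the flow, and the conditions on $\nu$ involve only these marginals. Each of the $n+1$ families of conditions is nested, so it reduces to at most $\max\{2N+1,T+1\}$ linear inequalities. ∎

After dualization, $\hat a^Tx+W_\eta(x)/(1-3\eta)\le b$ is a system of linear constraints that implies $\hat a^Tx+W(x)\le b$. For power shapes with exponents at least $z$ we have $f_0(1-\eta)\ge\min\{1,z\}\eta$, so the size of this system is polynomial in $n$, $1/\eta$ and $1/z$.

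## 6 Examples

We apply the results to the two examples of [1], in their undiscretized form.

In the continuous knapsack problem, the item weights have the shape $\psi_{1/2}$ and the budget has the shape $\psi_1$. For $\epsilon=0$ we get $\theta(\lambda)=\min\{3(1-\sqrt\lambda),2(1-\lambda)\}$. The two functions cross at $\lambda=1/4$, so
$$\langle\theta\rangle=\int_0^{1/4}2(1-\lambda)\,{\rm d}\lambda+\int_{1/4}^13(1-\sqrt\lambda)\,{\rm d}\lambda=\frac7{16}+\frac12=\frac{15}{16}.$$
Multiplying the risk margin by $16/15$ therefore protects the expected weight constraint against every dependence, for any number of items.

In the portfolio selection problem, all shapes are triangular, $p=2$, the matrix $B$ comes from a covariance matrix, and $g(t)=e^t$. By Corollary 1, the objective functions over $\mathcal P_\pi$ and over $\mathcal Q$ coincide for every $\epsilon$. The optimal portfolios thus remain optimal under unknown dependence. The probability of a loss of at least $b$ behaves differently. It is at most twice the possibility degree of this event by Theorem 3. By Theorem 5, no polynomial algorithm improves this factor for all triangular models, unless P = NP.

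## 7 Conclusions

We have measured the dependence assumption contained in the minimum rule. Its price for a linear CVaR constraint is the reciprocal of the common area of the normalized shapes, and is at most $e/(e-1)$ for power shapes. For convex events and power shapes the price is less than $e$. With a general interaction matrix these factors are also the limits of polynomial computation, unless P = NP, while with a diagonal matrix the CVaR loss can be made arbitrarily small. Two questions about the diagonal case remain open: the exact price for $1<p<\infty$, and the complexity of computing $W(x)$ exactly.
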